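\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{myprob}{Problem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{myremark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf A Sharp Threshold for the Mean Field Approximation of Linear-Quadratic Partially Observed Stackelberg Games with Decentralized Followers}
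\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic Stackelberg game with $N$ followers whose state average is observed by the leader in white noise. The leader commits to a nonlinear, privately randomized feedback law. Its Lipschitz gain, measured from her observation net of her own control, is at most $M_N$. The followers have decentralized information and play the Nash equilibrium that she prefers. We assume convexity and nondegeneracy of the costs and unique solvability of the followers' consistency system. We determine the limit of the leader's value when $M_N\to\infty$ and $N^{-2}\log M_N\to\kappa<\infty$. The limit equals the mean field Stackelberg value if and only if $\kappa\le\kappa_c$, and it is strictly smaller otherwise. The constant $\kappa_c$ is positive, and it is finite outside an explicit degenerate case. We give a formula for it when the leader's expected state does not enter the dynamics or the observation. The limit is the same for exact Nash responses and for $\varepsilon_N$-Nash responses with $\varepsilon_N\to0$. Finally, we compute the threshold in a capacity planning problem.

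\section{Introduction}

Mean field games, introduced by Huang et al.\ \cite{HMC} and by Lasry and Lions \cite{LL}, treat each member of a large population as negligible. In the Stackelberg version a leader announces a strategy and the population responds. The {\it linear-quadratic} (LQ) case was studied by Moon and Ba\c{s}ar \cite{MB} and by Wang et al.\ \cite{WXZL}, among others. Bensoussan et al.\ \cite{BHWY} obtained convergence rates for nonlinear models in which the leader's control is adapted to her own noise. Djete \cite{Dj} proved convergence for principal--agent problems with contracts taking values in fixed compact sets. Hern\'andez et al.\ \cite{HHHP} characterized closed-loop Stackelberg equilibria with one follower.

Si, Zheng and Shi \cite{SZS} formulated an LQ game in which the leader's noisy observation contains the followers' state average. They solved a limiting problem and obtained an $\varepsilon$-Stackelberg-Nash equilibrium. In their equilibrium notion the leader uses an auxiliary observation, where the average is replaced by a deterministic function, and the followers are assigned their mean field response. Her actual observation, however, moves by order $1/N$ when one follower deviates. She can commit to react to it, and the followers will take this into account. We ask what her optimal cost then is, and whether the mean field solution approximates it.

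Earlier work points in both directions. With noisy aggregate signals and bounded payoffs, individual agents are negligible (Levine and Pesendorfer \cite{LP}). Sanjari et al.\ \cite{SBB} constructed incentive strategies in Stackelberg games with finitely many symmetric followers, and found that the energy required diverges with the population. On the other hand, Mirrlees \cite{Mi} observed that rare and very large punishments give incentives almost for free under Gaussian noise, and Holmstr\"om \cite{Ho} applied this to teams. The closest work is that of Sugaya and Wolitzky \cite{SW} on repeated games and static moral hazard. They show that collective incentives in large groups need extreme patience or extreme rewards. The use of tail tests, and the exponential scale that comes with them, are ideas from this literature.

A differential game adds several difficulties. There are no transfers, so the leader must punish by steering her own state, at a cost to herself. Waiting improves her test but shortens the time left to punish. Each follower also observes part of the noise that triggers the test and can adapt to it. The contributions of this paper are as follows. They hold under Assumptions \ref{A1} and \ref{A2}, for decentralized followers, a leader who may randomize privately, and the equilibrium that she prefers.
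\begin{itemize}
\item We find the limit $V(\kappa)$ of the leader's value when her gain bound is $M_N=e^{(\kappa+o(1))N^2}\to\infty$ (Theorem \ref{main}). It is the value of a deterministic problem in which she can buy violations of the followers' first-order condition at an explicit price. All the coefficients of \cite{SZS} are retained.
\item There is $\kappa_c\in(0,\infty]$ such that $V(\kappa)$ is the mean field value exactly when $\kappa\le\kappa_c$ (Theorem \ref{threshold}). The mean field solution is therefore asymptotically optimal among nonlinear laws with gains as large as $e^{o(N^2)}$. We determine when $\kappa_c$ is finite, and compute it when $\E x_0$ is absent from the dynamics and the observation.
\item Above the threshold the mean field value is wrong by an amount of order one. We construct laws that do better, together with exact Nash equilibria of the $N$ followers. Under a further monotonicity condition these equilibria are unique (Proposition \ref{unique}).
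\end{itemize}

Section 2 states the problem. Section 3 introduces the limiting problem and finds its threshold. Section 4 proves convergence of the values, Section 5 gives an example, and Section 6 concludes. Three lemmas are proved in the Appendix.

\section{Problem formulation}

Fix $T>0$ and put $\HH=L^2(0,T;\R^m)$. We write $\|\cdot\|$ for Hilbert space norms, $\|k\|_t$ for the norm of $L^2(0,t)$, and $|x|_Q^2=\ip{Qx}{x}$. For a random element $X$, let $\tilde X=X-\E X$ and $\nn{X}=(\E\|X\|^2)^{1/2}$. An operator is {\it causal} if its output on $[0,t]$ depends only on its input on $[0,t]$. The notation $R\gg0$ means uniformly positive definite. The positive constants $K,c$ do not depend on $N$.

Let $W_i,\overline W_i$, $0\le i\le N$, be independent $n$-dimensional Brownian motions, and let $\omega_0$ be an independent uniform random variable. Filtrations are augmented. The states and observations take values in $\R^n$ and are those of \cite{SZS}:
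\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+\bar A_0\E x_0+C_0x^{(N)}+b_0]dt+\sigma_0dW_0+\bar\sigma_0d\overline W_0,\\
dx_i&=[Ax_i+Bu_i+\bar A\E x_i+Cx^{(N)}+F\E x_0+b_1]dt+\sigma dW_i+\bar\sigma d\overline W_i,\\
dY_0&=[H_0x_0+\bar H_0\E x_0+I_0x^{(N)}+h_0]dt+f_0d\overline W_0,\\
dY_i&=[Hx_i+\bar H\E x_i+I_1x^{(N)}+h_1]dt+fd\overline W_i.
\end{aligned}\right.
\end{equation}
Here $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$. The initial states $x_0(0)=\xi_0$ and $x_i(0)=\xi$ are deterministic, and the observations start at zero. With $e_0=x_0-\Gamma_0x^{(N)}-\bar\Gamma_0\E x_0$, the costs are
\begin{align*}
\cJ_0=\tfrac12\E\Big\{&\int_0^T\big(|e_0-\eta_0|_{Q_0}^2+|u_0|_{R_0}^2+2\ip{S_0e_0}{u_0}\big)dt
+\big|(x_0-\Gamma_1x^{(N)}-\bar\Gamma_1\E x_0)(T)-\eta_1\big|_{G_0}^2\Big\},\\
\cJ_i=\tfrac12\E\Big\{&\int_0^T\big(|x_i-\Gamma_2x^{(N)}-\bar\Gamma_2\E x_i-\Gamma_3x_0-\bar\Gamma_3\E x_0-\eta_2|_Q^2\\
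&\qquad+|u_i|_R^2+2\ip{S(x_i-\bar\Gamma_2\E x_i)}{u_i}\big)dt\\
&+\big|(x_i-\Gamma_4x^{(N)}-\bar\Gamma_4\E x_i-\Gamma_5x_0-\bar\Gamma_5\E x_0)(T)-\eta_4\big|_G^2\Big\}.
\end{align*}
Define $x^v$ and $\chi^z$ by $\dot x^v=A_0x^v+B_0v$ and $\dot\chi^z=A_0\chi^z+C_0z$, with zero initial values.

\begin{myassump}\label{A1}
(i) The coefficients are deterministic, measurable and bounded, and $f_0,f$ have bounded inverses. The weights are symmetric, $Q,Q_0,G,G_0\ge0$, $R\gg0$ and $Q-S^\top R^{-1}S\ge0$. Moreover,
\[
|x|_{Q_0}^2+2\ip{S_0x}{v}+|v|_{R_0}^2\ge c(|x|_{Q_0}^2+|v|^2),\qquad x\in\R^n,\ v\in\R^m.
\]
(ii) For all $z\in C([0,T];\R^n)$,
\begin{multline*}
\int_0^T|z-\Gamma_2z-\Gamma_3\chi^z|_Q^2dt+|(z-\Gamma_4z-\Gamma_5\chi^z)(T)|_G^2\\
\le K\Big(\int_0^T|\chi^z-\Gamma_0z|_{Q_0}^2dt+|(\chi^z-\Gamma_1z)(T)|_{G_0}^2\Big).
\end{multline*}
\end{myassump}

Part (ii) says that a fluctuation of the average which is costly to the followers is also costly to the leader. By Gronwall's inequality it holds if $Q_0\gg0$, $G_0>0$, and $\Gamma_0,\Gamma_1$ have bounded inverses. Remark \ref{variants} gives a version of the results without it.

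We use the state decomposition of \cite{SZS}. Define the noise systems, with zero initial values, by
\[
\begin{aligned}
dX_0&=A_0X_0dt+\sigma_0dW_0+\bar\sigma_0d\overline W_0,& dY_0^\circ&=H_0X_0dt+f_0d\overline W_0,\\
dX_i&=AX_idt+\sigma dW_i+\bar\sigma d\overline W_i,& dY_i^\circ&=HX_idt+fd\overline W_i.
\end{aligned}
\]
The control set $\cU_i$ of follower $i$ consists of the square-integrable $\R^m$-valued processes that are progressively measurable for the filtration of $Y_i^\circ$. This is the decentralized information used in \cite[Definition 4.1]{SZS}. If $C=I_1=0$, then $Y_i^\circ$ is his actual observation $Y_i$, less the effect of his own control and a deterministic function.

The leader uses her actual observation. She removes the direct effect of her own control by forming
\[
Y(t)=Y_0(t)-\int_0^tH_0x^{u_0}ds.
\]
Since she knows her past controls, each of $Y$ and $Y_0$ can be computed causally from the other.

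\begin{mydef}
A law with gain at most $M$ is a Borel map $\alpha:[0,T]\times[0,1]\times C([0,T];\R^n)\to\R^m$ such that, for all values of the arguments,
\[
\|\alpha(\cdot,\omega_0,0)\|\le M,\qquad |\alpha(t,\omega_0,y)-\alpha(t,\omega_0,y')|\le M\sup_{s\le t}|y(s)-y'(s)|.
\]
It generates the control $u_0(t)=\alpha(t,\omega_0,Y)$. The set of these laws is $\mathcal A(M)$. For $\varepsilon\ge0$, the set $\mathcal N_\varepsilon(\alpha)$ of $\varepsilon$-Nash responses consists of the $u\in\prod_i\cU_i$ such that
\[
\cJ_i(\alpha,u)\le\cJ_i(\alpha,v_i,u_{-i})+\varepsilon\qquad\text{for all }1\le i\le N,\ v_i\in\cU_i.
\]
\end{mydef}

The closed-loop system is well posed; see Section 3.2. When a follower deviates, the law $\alpha$ stays fixed and the process $u_0$ changes.

\begin{myprob}\label{P}
Find the limit, as $N\to\infty$, of $V_N(M_N,\varepsilon_N)$, where
\[
V_N(M,\varepsilon)=\inf\{\cJ_0(\alpha,u):\ \alpha\in\mathcal A(M),\ u\in\mathcal N_\varepsilon(\alpha)\}.
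\]
\end{myprob}

As in \cite{Dj}, the infimum lets the leader choose among the followers' equilibria.

\section{The limiting problem}

\subsection{Means and fluctuations}

Write $a_i=\E u_i$ for $0\le i\le N$, and $a=\frac1N\sum_{i\ge1}a_i$. The means $\bar x_i=\E x_i$ and $\bar x=\E x^{(N)}$ satisfy
\[
\begin{aligned}
\dot{\bar x}_0&=(A_0+\bar A_0)\bar x_0+B_0a_0+C_0\bar x+b_0,\qquad
\dot{\bar x}=(A+\bar A+C)\bar x+Ba+F\bar x_0+b_1,\\
\dot{\bar x}_i&=(A+\bar A)\bar x_i+Ba_i+C\bar x+F\bar x_0+b_1.
\end{aligned}
\]
Let $J_0(a_0,a)$ and $J(a_i,a,a_0)$ be the costs of the leader and of follower $i$ with every process replaced by its mean. They are continuous quadratic functionals that do not depend on $N$. By Assumption \ref{A1}(i), $J_0$ is convex and $J_0\ge c\|a_0\|^2-K$. The Hessian $J_{11}$ of $J$ in its first argument satisfies
\begin{equation}\label{convex}
\ip{J_{11}h}{h}\ge\int_0^T|h+R^{-1}S(x-\bar\Gamma_2x)|_R^2dt\ge c\|h\|^2,
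\end{equation}
where $\dot x=(A+\bar A)x+Bh$ and $x(0)=0$. The second inequality follows from Gronwall's inequality. The gradient of a follower who neglects his influence on the others is the affine map
\[
D(a_0,a):=\nabla_1J(a,a,a_0)=D_0a_0+D_1a+D(0,0)\in\HH.
\]

\begin{myassump}\label{A2}
The operator $D_1$ is invertible on $\HH$.
\end{myassump}

The equation $D(a_0,a)=0$ is the mean of the followers' consistency system. The assumption says that it has exactly one solution for each $a_0$, since $D_1$ is $R$ plus a compact operator. In \cite{SZS} the consistency system is solved under a hypothesis on Riccati equations.

For the fluctuations, let $w_i(0)=0$ and $dw_i=[(A+C)w_i+B\tilde u_i]dt+\sigma dW_i+\bar\sigma d\overline W_i$. The $w_i$ are independent and centered, and
\begin{equation}\label{fluct}
\tilde x^{(N)}=\frac1N\sum_iw_i,\qquad \tilde x_0=x^{\tilde u_0}+X,\qquad X:=X_0+\chi^{\tilde x^{(N)}}.
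\end{equation}
Put
\begin{align*}
\mathfrak q_0(v,x,z)&=\tfrac12\int_0^T\big(|x-\Gamma_0z|_{Q_0}^2+2\ip{S_0(x-\Gamma_0z)}{v}+|v|_{R_0}^2\big)dt+\tfrac12|(x-\Gamma_1z)(T)|_{G_0}^2,\\
\cP v&=\big(Q^{1/2}\Gamma_3x^v,\ G^{1/2}\Gamma_5x^v(T)\big)\in L^2(0,T;\R^n)\times\R^n,\\
r_i&=\big(Q^{1/2}(\tilde x_i-\Gamma_2\tilde x^{(N)}-\Gamma_3X),\ G^{1/2}(\tilde x_i-\Gamma_4\tilde x^{(N)}-\Gamma_5X)(T)\big).
\end{align*}
Then
\begin{align}
\cJ_0&=J_0(a_0,a)+\E\,\mathfrak q_0(\tilde u_0,\tilde x_0,\tilde x^{(N)}),\label{split0}\\
\cJ_i&=J(a_i,a,a_0)+\tfrac12\nn{r_i-\cP\tilde u_0}^2+\tfrac12\E\int_0^T\big(|\tilde u_i|_R^2+2\ip{S\tilde x_i}{\tilde u_i}\big)dt.\label{spliti}
\end{align}
Both $r_i$ and $\tilde x_i$ depend on the controls only through $\tilde u_1,\dots,\tilde u_N$.

If the leader adds $v\in\HH$ to her control with an independent fair sign, she pays $q_0(v):=\mathfrak q_0(v,x^v,0)\ge c\|v\|^2$, and each follower pays $q(v):=\frac12\|\cP v\|^2$. Her efficiency in punishing from time $s$ onwards is the bounded nonincreasing function
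\[
\rho(s)=\sup\{q(v)/q_0(v):\ v\ne0,\ v=0\text{ on }[0,s)\},\qquad \rho(T)=0.
\]

\subsection{The signal of the leader}

By \eqref{state} and \eqref{fluct},
\begin{equation}\label{Y}
dY=dY_0^\circ+\big[\mathsf b(a_0,a)+H_0\chi^{\tilde x^{(N)}}+I_0\tilde x^{(N)}\big]dt,
\end{equation}
where
\[
\mathsf b(a_0,a)=(H_0+\bar H_0)\bar x_0+I_0\bar x+h_0-H_0x^{a_0}=\mathcal O_0a_0+\mathcal Oa+\mathsf b(0,0).
\]
Here $\mathcal O_0$ and $\mathcal O$ are Volterra integral operators with bounded kernels. Given $\alpha$ and $u$, the equation $a_0=\E\alpha(\cdot,\omega_0,Y)$ is thus a Lipschitz Volterra equation for $a_0$. It has a unique solution, which proves well-posedness.

Let $\nu$ be the innovation process of $Y_0^\circ$. It is a Brownian motion generating the same filtration as $Y_0^\circ$, and
\[
d\hat X_0=A_0\hat X_0dt+\Sigma_0d\nu,\qquad dY_0^\circ=H_0\hat X_0dt+f_0d\nu,
\]
with a bounded deterministic Kalman gain $\Sigma_0$ \cite{LS}. Define $\cT$ by $\cT^{-1}k=H_0x+f_0k$, where $\dot x=A_0x+\Sigma_0k$ and $x(0)=0$. Both $\cT$ and $\cT^{-1}$ are bounded and causal. Adding $\int_0^\cdot k$ to $\nu$ adds $\int_0^\cdot\cT^{-1}k$ to $Y_0^\circ$. For deterministic $\theta$, the stochastic Fubini theorem gives
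\begin{equation}\label{white}
\int_0^T\ip{\theta}{d\nu}=\int_0^T\ip{\cT^*\theta}{dY_0^\circ}.
\end{equation}
Set
\[
\cK=\cT\mathcal O,\qquad \cK_0=\cT\mathcal O_0,\qquad \mathcal Lz=\cT(H_0\chi^z+I_0z).
\]
The operators $\cK,\cK_0$ are Volterra with bounded kernels, hence compact. If $\bar A_0=\bar H_0=F=0$, then $\cK_0=0$.

Let $\mathcal Z$ be the space of kernels $\zeta\in L^2([0,T]^2;\R^{m\times n})$ with $\zeta(t,s)=0$ for $t<s$. Write $\zeta_s=\zeta(\cdot,s)$ and $\zeta k=\int_0^T\zeta_sk(s)ds$. The functional
\[
\cC(\zeta)=\E\,\mathfrak q_0(v,X_0+x^v,0),\qquad v=\int_0^T\zeta_sd\nu_s,
\]
is quadratic and uniformly convex. Its minimizer $\zeta^*$ is the kernel of the leader's usual filter-based optimal controller.

Since $|(\cK_0\zeta k)(t)|\le K\|\zeta\|\|k\|_t$, the operator $1-\cK_0\zeta$ has a causal inverse, which is bounded uniformly on bounded subsets of $\mathcal Z$. Define
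\begin{equation}\label{semi}
\cK_\zeta=(1-\cK_0\zeta)^{-1}\cK,\qquad [h]_\zeta=\sup_{0\le s\le T}\rho(s)\|\cK_\zeta h\|_s.
\end{equation}
In this seminorm, $\|\cK_\zeta h\|_s$ measures the evidence of a deviation $h$ that is available at time $s$, and $\rho(s)$ measures what the leader can still do about it.

\subsection{The limiting value and its threshold}

\begin{myprob}\label{Plim}
For $\kappa\ge0$, find the infimum $V(\kappa)$ of $J_0(a_0,a)+\cC(\zeta)+\mu$ over $a_0,a\in\HH$, $\zeta\in\mathcal Z$ and $\mu\ge0$, subject to
\begin{equation}\label{IC}
|\ip{D(a_0,a)}{h}|\le2\sqrt\kappa\,\mu\,[h]_\zeta\qquad\text{for all }h\in\HH.
\end{equation}
\end{myprob}

The variable $\mu$ will be the leader's expected expenditure on punishments. For $\kappa=0$ the constraint is $D(a_0,a)=0$. Hence
\[
V(0)=\min_{D(a_0,a)=0}J_0(a_0,a)+\cC(\zeta^*)
\]
is the {\it mean field Stackelberg value}, that is, the value of the limiting problem of \cite{SZS} with square-integrable controls. On $\{D=0\}$, $a$ is affine in $a_0$ and $J_0$ is uniformly convex in $a_0$, so there is a unique minimizer $(a_0^*,a^*)$. Its Lagrange multiplier is
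\[
\gamma=(D_1^*)^{-1}\nabla_aJ_0(a_0^*,a^*).
\]

\begin{mythm}\label{threshold}
Let Assumptions \ref{A1}(i) and \ref{A2} hold. There is $\kappa_c\in(0,\infty]$ such that $V(\kappa)=V(0)$ for $\kappa\le\kappa_c$ and $V(\kappa)<V(0)$ for $\kappa>\kappa_c$. It is infinite if and only if $[\gamma]_{\zeta^*}=0$, and $\kappa_c\le1/(4[\gamma]_{\zeta^*}^2)$. If $\bar A_0=\bar H_0=F=0$, then
\begin{equation}\label{kc}
\kappa_c=\Big(4\sup_{0\le s\le T}\rho(s)^2\int_0^s|(\cK\gamma)(t)|^2dt\Big)^{-1}.
\end{equation}
If $[\,\cdot\,]_{\zeta^*}$ is a norm, then $V(\kappa)$ decreases to $\inf J_0+\cC(\zeta^*)$ as $\kappa\to\infty$.
\end{mythm}

\begin{proof}
The function $V$ is nonincreasing. It is left continuous, because a decrease of $\kappa$ in \eqref{IC} can be offset by rescaling $\mu$. So $\{V=V(0)\}$ is a closed interval containing $0$. Let $\kappa_c$ be its right end.

The gradient of $J_0$ at $(a_0^*,a^*)$ is $(D_0^*\gamma,D_1^*\gamma)$. By convexity, $J_0(a_0,a)\ge J_0(a_0^*,a^*)+\ip{D(a_0,a)}{\gamma}$. Every feasible point therefore has cost at least
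\begin{equation}\label{penalty}
V(0)+\mu\big(1-2\sqrt\kappa\,[\gamma]_\zeta\big).
\end{equation}
Points with cost at most $V(0)$ have $\|\zeta\|\le K$, and so $[\gamma]_\zeta\le K$. This proves $\kappa_c>0$. Since $1-\cK_0\zeta$ and its inverse are causal, the null space of $[\,\cdot\,]_\zeta$ does not depend on $\zeta$. Thus $[\gamma]_{\zeta^*}=0$ implies $\kappa_c=\infty$.

Suppose $2\sqrt\kappa\,[\gamma]_{\zeta^*}>1$. By the Hahn--Banach theorem there is $d\in\HH$ with $|\ip dh|\le[h]_{\zeta^*}$ for all $h$ and $\ip d\gamma=[\gamma]_{\zeta^*}$. The point $(a_0^*,\,a^*-2\sqrt\kappa\mu D_1^{-1}d,\,\zeta^*,\,\mu)$ is feasible. Its cost is $V(0)+\mu(1-2\sqrt\kappa\,[\gamma]_{\zeta^*})+O(\mu^2)$, which is below $V(0)$ for small $\mu>0$. This gives the upper bound on $\kappa_c$. If $\cK_0=0$, the seminorm does not depend on $\zeta$, and \eqref{penalty} gives equality.

Finally, consider the vectors $d$ such that $\ip d\cdot$ is bounded by a multiple of $[\,\cdot\,]_{\zeta^*}$. They form a subspace, which is dense by the Hahn--Banach theorem if the seminorm is a norm. By Assumption \ref{A2}, the pairs $(a_0,a)$ with $D(a_0,a)$ in this subspace are then dense. Each of them is feasible with $\zeta=\zeta^*$ and $\mu=O(\kappa^{-1/2})$.
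\end{proof}

\section{Convergence of the Stackelberg values}

The following theorem solves Problem \ref{P}.

\begin{mythm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $M_N\to\infty$ with $N^{-2}\log M_N\to\kappa\in[0,\infty)$, and let $0\le\varepsilon_N\to0$; the choice $\varepsilon_N=0$ is allowed. Then
\[
\lim_{N\to\infty}V_N(M_N,\varepsilon_N)=V(\kappa).
\]
In particular, the leader's value converges to the mean field Stackelberg value if and only if $\kappa\le\kappa_c$.
\end{mythm}

The hypotheses of the theorem are in force throughout this section and the Appendix.

\subsection{The lower bound}

Let $\cG$ be generated by $\omega_0$ and the Brownian motions of the followers, and let $\cH_t=\cG\vee\sigma(\nu_s,s\le t)$. The process $\nu$ is independent of $\cG$. By \eqref{Y}, the control $u_0$ generated by any pair $(\alpha,u)$ is adapted to $(\cH_t)$. Martingale representation in $\HH$ gives
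\begin{equation}\label{rep}
u_0=a_0+g+\int_0^T(\zeta_s+\pi_s)d\nu_s,\qquad g=\E[\tilde u_0|\cG],\quad \zeta\in\mathcal Z,\quad \E\pi_s=0.
\end{equation}
The process $\pi$ is predictable, and the $n$ columns of $\pi_s$ are elements of $\HH$ that vanish on $[0,s)$. We apply $q_0$ and $q$ to $\pi_s$ by summing over columns, and set
\[
\mu=\E\int_0^Tq_0(\pi_s)ds,\qquad r=\frac1N\sum_ir_i.
\]

\begin{mylem}\label{Lcost}
For every pair $(\alpha,u)$,
\begin{equation}\label{costlow}
\cJ_0\ge J_0(a_0,a)+\cC(\zeta)+\mu.
\end{equation}
An upper bound on $\cJ_0$ gives bounds on $\nn{u_0}$, $\|\zeta\|$, $\mu$ and $\nn r$ that depend neither on $N$ nor on the gain.
\end{mylem}

\begin{proof}
With $v=\int\zeta_sd\nu_s$ and $P=\int\pi_sd\nu_s$,
\[
(\tilde u_0,\tilde x_0,\tilde x^{(N)})=(g,\,x^g+\chi^{\tilde x^{(N)}},\,\tilde x^{(N)})+(v,\,X_0+x^v,\,0)+(P,\,x^P,\,0).
\]
The first term is $\cG$-measurable, and the other two have zero conditional mean given $\cG$. The second is linear in $(W_0,\overline W_0)$, so its conditional expectation given $\cH_T$ is an integral against $\nu$ with deterministic integrand. Since $\E\pi_s=0$, it is uncorrelated with the third. Hence \eqref{split0} becomes
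\[
\cJ_0=J_0(a_0,a)+\E\,\mathfrak q_0(g,\,x^g+\chi^{\tilde x^{(N)}},\,\tilde x^{(N)})+\cC(\zeta)+\mu.
\]
This proves \eqref{costlow}. By Assumption \ref{A1}(i), an upper bound on $\cJ_0$ bounds $\|a_0\|$, $\nn g$, $\|\zeta\|$ and $\mu$, and hence $\nn{u_0}$. It then bounds the expectation of the right side in Assumption \ref{A1}(ii) with $z=\tilde x^{(N)}$, and hence $\nn r$.
\end{proof}

The next lemma limits the incentives that the expenditure $\mu$ can buy. It is proved in the Appendix.

\begin{mylem}\label{Ldev}
Let $\alpha_N\in\mathcal A(M_N)$ and $u^N\in\mathcal N_{\varepsilon_N}(\alpha_N)$ have bounded leader's costs along a sequence $N\to\infty$. Let $(a_0,a,\zeta,\mu)$, which depend on $N$, be as above. Fix $b>2\sqrt\kappa$ and $\delta\in(0,1]$. Then, uniformly over $\|h\|\le1$,
\begin{equation}\label{dev}
-\ip{D(a_0,a)}{h}\le K\|h\|^2+\mu\sup_s\rho(s)\big(e^{b\|\cK_\zeta h\|_s+\delta}-1\big)+\frac KN\|a\|+o(1),
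\end{equation}
where $K$ does not depend on $b$ or $\delta$.
\end{mylem}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
We may assume $\liminf V_N<\infty$. Take pairs as in Lemma \ref{Ldev} whose costs converge to $\liminf V_N$. The supremum of \eqref{dev} over $h$ gives $\|D(a_0,a)\|\le K+K\|a\|/N$. By Assumption \ref{A2}, $\|a\|$ is bounded. Along a subsequence, $(a_0,a,\zeta,\mu)$ converges weakly to a limit $(a_0^\infty,a^\infty,\zeta^\infty,\mu^\infty)$.

Fix $h$. The functions $k=\cK_\zeta h$ are bounded in $L^2$ and satisfy $k=\cK h+\cK_0\zeta k$. They are precompact because $\cK_0$ is compact. If a subsequence converges to $k^\infty$, then $\zeta k\to\zeta^\infty k^\infty$ weakly, so $k^\infty=\cK_{\zeta^\infty}h$. Thus $\cK_\zeta h\to\cK_{\zeta^\infty}h$ strongly.

Let $N\to\infty$ and then $\delta\downarrow0$ in \eqref{dev}. Replace $h$ by $\pm\tau h$, divide by $\tau$, and let $\tau\downarrow0$ and $b\downarrow2\sqrt\kappa$. This shows that the limit point satisfies \eqref{IC}. By \eqref{costlow} and weak lower semicontinuity, $\liminf V_N\ge V(\kappa)$.
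\end{proof}

\subsection{The upper bound}

Call $(v,\theta)\in\HH\times L^2(0,T;\R^n)$ a {\it sampled pair} if, for some $s$, the function $v$ is bounded and vanishes on $[0,s)$, and $\cT^*\theta$ is a step function that vanishes on $(s,T]$. By \eqref{white}, the test $\theta$ needs only finitely many samples of $Y$, all taken by the time the action $v$ begins.

\begin{mylem}\label{Lapprox}
For each $\epsilon>0$ there are $a_0,a\in\HH$, a finite sum $\zeta(t,s)=\sum_lv_l'(t)\theta_l'(s)^\top$ over sampled pairs, and a finite, possibly empty, family of sampled pairs $(v_j,\theta_j)$ with $\|\theta_j\|<2\sqrt\kappa$ and $p_j:=q(v_j)>0$, such that
\begin{equation}\label{target}
D(a_0,a)+\sum_jp_j\cK_\zeta^*\theta_j=0,\qquad J_0(a_0,a)+\cC(\zeta)+\sum_jq_0(v_j)\le V(\kappa)+\epsilon.
\end{equation}
\end{mylem}

\begin{proof}
Take a feasible point of Problem \ref{Plim} with cost below $V(\kappa)+\epsilon/2$. The seminorm $[\,\cdot\,]_\zeta$ is the support function of the set
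\[
\{\rho(s)\cK_\zeta^*\theta:\ 0\le s\le T,\ \|\theta\|\le1,\ \theta=0\text{ on }(s,T]\}.
\]
By \eqref{IC} and separation, $-D(a_0,a)$ lies in $2\sqrt\kappa\mu$ times its closed convex hull. So it is a limit of finite sums $\sum_j\mu_j\rho(s_j)\cK_\zeta^*\theta_j$ with $\mu_j\rho(s_j)>0$, $\sum_j\mu_j\le\mu$, $\|\theta_j\|<2\sqrt\kappa$ and $\theta_j=0$ on $(s_j,T]$. Choose a bounded $v_j$ vanishing on $[0,s_j)$, with $q_0(v_j)=\mu_j$ and $q(v_j)$ close to $\mu_j\rho(s_j)$.

By causality, $\cT^*$ is an isomorphism of the space of functions supported in $[0,s]$. A small change of $\theta_j$ therefore makes $(v_j,\theta_j)$ a sampled pair. For the same reason, a kernel orthogonal to all $v(t)\theta(s)^\top$ with $(v,\theta)$ sampled vanishes on every rectangle $[s,T]\times[0,s]$. Hence finite sums of such products are dense in $\mathcal Z$, and we replace $\zeta$ by a nearby one. Since $\zeta\mapsto\cK_\zeta$ is norm continuous, the equation in \eqref{target} now holds up to an arbitrarily small error. We remove the error by a small change of $a$, using Assumption \ref{A2}.
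\end{proof}

Fix these data. The expected cost of the $j$th punishment will be close to a multiple of $\prod_i\E e^{\ip{\theta_j}{\mathcal Lw_i}}$. Each follower thus faces a risk-sensitive control problem. Write
\[
\ip{\theta_j}{\mathcal Lw_i}=\ip{\ell_j}{\tilde u_i}+g_{ij},
\]
where $\ell_j\in\HH$ is deterministic and $g_{ij}$ is a centered Gaussian linear functional of $(W_i,\overline W_i)$. For $v\in\cU_i$, let $x=X_i+x'$ with $\dot x'=Ax'+Bv$ and $x'(0)=0$, and put
\[
\mathsf F_i(v)=\tfrac12\E\Big\{\int_0^T\big(|x|_Q^2+2\ip{Sx}{v}+|v|_R^2\big)dt+|x(T)|_G^2\Big\}.
\]
This functional is uniformly convex, as in \eqref{convex}. Let $\cU_i^0$ be the set of centered elements of $\cU_i$.

\begin{mylem}\label{Lrisk}
There are constants $l_j$ and controls $u_i^\circ\in\cU_i^0$, all given by one functional of $Y_i^\circ$ and independent of $N$, with the following properties. For $y_{ij}=\ip{\ell_j}{u_i^\circ}+g_{ij}-l_j$, the variables $y_{ij}$ and $e^{y_{ij}}$ have moments of all orders, $\E e^{y_{ij}}=1$, and
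\begin{equation}\label{riskFOC}
\mathsf F_i'(u_i^\circ)d+\sum_jp_j\E\big[e^{y_{ij}}\ip{\ell_j}{d}\big]=0\qquad\text{for all }d\in\cU_i^0.
\end{equation}
\end{mylem}

The proof is in the Appendix. We now define the law. If the family $(v_j,\theta_j)$ is nonempty, choose $\kappa'$ with $\max_j\|\theta_j\|^2/4<\kappa'<\kappa$, put $\Lambda=2\kappa'N^2$, and let
\[
\phi(x)=\begin{cases}e^{x/2},&x\le\Lambda,\\ e^{\Lambda/2}\big(1+\frac12(x-\Lambda)\big),&x>\Lambda.\end{cases}
\]
The function $\Phi=\phi^2$ is convex, its derivative is Lipschitz, and
\begin{equation}\label{Phi}
e^{\min(x,\Lambda)}\le\Phi'(x)\le\Phi(x)\le e^x.
\end{equation}
Let $\epsilon_j$ be independent fair signs generated from $\omega_0$. For an element $a^N\in\HH$ to be chosen below, put $Z(\theta)=\int_0^T\ip{\cT^*\theta}{dY-\mathsf b(a_0,a^N)dt}$ and
\begin{equation}\label{law}
\alpha_N=a_0+\sum_lv_l'Z(\theta_l')+\sum_j\epsilon_jv_j\,\phi\Big(NZ(\theta_j)-\frac{N^2}2\|\theta_j\|^2-Nl_j\Big).
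\end{equation}
If $(a^N)$ is bounded, the gain is at most $KNe^{\kappa'N^2}$, and at most $K$ when the last sum is empty. So $\alpha_N\in\mathcal A(M_N)$ for large $N$.

We compute the costs under $\alpha_N$ for an arbitrary profile $u$. Put $\bar a=\frac1N\sum_i\E u_i$. By \eqref{Y} and \eqref{white},
\[
Z(\theta)=\int_0^T\ip{\theta}{d\nu}+\ip{\theta}{k+\mathcal L\tilde x^{(N)}},\qquad k=\cK(\bar a-a^N)+\cK_0(\E u_0-a_0).
\]
The signs are independent of the Brownian motions, so $\E u_0=a_0+\zeta k$. Hence $k=\cK_\zeta(\bar a-a^N)$. The argument of $\phi$ in \eqref{law} equals $U_j(\tilde u)+N\ip{\cK_\zeta^*\theta_j}{\bar a-a^N}$, where
\[
U_j(\tilde u)=N\int_0^T\ip{\theta_j}{d\nu}-\frac{N^2}2\|\theta_j\|^2+\sum_i\big(y_{ij}+\ip{\ell_j}{\tilde u_i-u_i^\circ}\big).
\]
The signs cancel all cross terms involving the last sum in \eqref{law}. The rest of $\tilde u_0$ is $\int\zeta_sd\nu_s+\zeta\mathcal L\tilde x^{(N)}$. The remaining fluctuations in \eqref{spliti} are sums of independent centered contributions, one from each player, so their costs add. Therefore
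\begin{equation}\label{Ji}
\begin{aligned}
\cJ_i={}&J\big(\E u_i,\ \bar a,\ a_0+\zeta\cK_\zeta(\bar a-a^N)\big)+\mathsf F_i^N(\tilde u_i)\\
&+\sum_jp_j\E\Phi\big(U_j(\tilde u)+N\ip{\cK_\zeta^*\theta_j}{\bar a-a^N}\big)+\text{terms not depending on }u_i.
\end{aligned}
\end{equation}
The functional $\mathsf F_i^N$ differs from $\mathsf F_i$ only through the contribution $w_i/N$ to $\tilde x^{(N)}$. So $\mathsf F_i^N-\mathsf F_i$ is a quadratic polynomial whose coefficients have norm $O(1/N)$. Neither $\mathsf F_i^N$ nor $U_j$ depends on $a^N$.

\begin{mylem}\label{Lpot}
For large $N$, the functional
\[
\Pi_N(\tilde u)=\sum_i\mathsf F_i^N(\tilde u_i)+\sum_jp_j\E\Phi(U_j(\tilde u))
\]
has a unique minimizer $\tilde u^N$ on $\prod_i\cU_i^0$. Moreover,
\[
\sum_i\nn{\tilde u_i^N-u_i^\circ}^2\le\frac KN,\qquad \E\Phi(U_j(\tilde u^N))\to1,\qquad \E\Phi'(U_j(\tilde u^N))\to1.
\]
\end{mylem}

This proof is also in the Appendix.

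\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Consider the profile $u_i^N=a^N+\tilde u_i^N$. For large $N$, \eqref{Ji} is convex and differentiable in $u_i$, by \eqref{convex} and the convexity of $\Phi$. At this profile its derivative in $\tilde u_i$ is that of $\Pi_N$, which is zero. Its gradient in $\E u_i$ is
\begin{equation}\label{meanFOC}
D(a_0,a^N)+\frac1N\mathsf E(a^N)+\sum_jp_j\E\Phi'(U_j(\tilde u^N))\,\cK_\zeta^*\theta_j,
\end{equation}
where $\mathsf E(a')=\nabla_2J(a',a',a_0)+(\zeta\cK_\zeta)^*\nabla_3J(a',a',a_0)$ is a fixed continuous affine map.

By Assumption \ref{A2}, for large $N$ exactly one $a^N$ makes \eqref{meanFOC} vanish. We use it in \eqref{law}. Then $u^N$ is an exact Nash response to $\alpha_N$. By \eqref{target} and Lemma \ref{Lpot}, $a^N\to a$.

The norms $\nn{\tilde u_i^N}$ are bounded, so $\sup_t\E|\tilde x^{(N)}(t)|^2\le K/N$ by \eqref{fluct}. From \eqref{split0},
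\[
\cJ_0(\alpha_N,u^N)=J_0(a_0,a^N)+\cC(\zeta)+O(1/N)+\sum_jq_0(v_j)\E\Phi(U_j(\tilde u^N)).
\]
The limit is at most $V(\kappa)+\epsilon$. Since $V_N(M_N,\varepsilon_N)\le V_N(M_N,0)$ and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

Under a monotonicity condition the leader does not need to select the equilibrium.

\begin{mypro}\label{unique}
Suppose also that $\bar A_0=\bar H_0=F=0$ and $\ip{(D_1+D_0\zeta^*\cK)h}{h}\ge c\|h\|^2$ on $\HH$. For every $\epsilon>0$ and all large $N$, some law in $\mathcal A(M_N)$ has exactly one Nash response and costs the leader at most $V(\kappa)+2\epsilon$.
\end{mypro}

\begin{proof}
The constraint \eqref{IC} does not involve $\zeta$, so in Lemma \ref{Lapprox} we may take $\zeta$ close to $\zeta^*$. Then $D_1+D_0\zeta\cK$ is coercive. Let two Nash responses to \eqref{law} differ by $h_i+d_i$, with $h_i\in\HH$ and $d_i\in\cU_i^0$, and put $\bar h=\frac1N\sum_ih_i$. Subtract their first-order conditions for \eqref{Ji}, pair with $h_i+d_i$, and sum over $i$. The terms with $\Phi$ come from one jointly convex functional, so their contribution is nonnegative. Thus
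\[
0\ge\sum_i\ip{J_{11}(h_i-\bar h)}{h_i-\bar h}+N\ip{(D_1+D_0\zeta\cK)\bar h}{\bar h}-\frac KN\sum_i\|h_i\|^2+c\sum_i\nn{d_i}^2.
\]
The first two terms add up to at least $c\sum_i\|h_i\|^2$. For large $N$, all $h_i$ and $d_i$ vanish.
\end{proof}

\begin{myremark}\label{variants}
(i) Assumption \ref{A1}(ii) serves only to bound $\nn r$. By \eqref{fluct}, this bound also holds when $\nn{u_i}^2\le N$ for all $i$. The responses constructed above satisfy this for large $N$. So Theorem \ref{main} holds without Assumption \ref{A1}(ii) if the infimum in Problem \ref{P} is restricted to such responses.

(ii) For a nonrandomized affine law, $\pi=0$ in \eqref{rep}, and the proof of the lower bound makes no use of the gain. Such laws cannot improve on $V(0)$ in the limit, however large their gains are.
\end{myremark}

\section{Application to a capacity planning problem}

A headquarters and $N$ local plants build capacity during $[0,1]$, starting from zero. The headquarters wants its own capacity plus the average local capacity to reach a target $\eta\ne0$. Each plant wants to match the headquarters. With constants $\sigma$ and $f_0>0$, let
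\[
dx_0=u_0dt,\quad dx_i=u_idt+\sigma dW_i,\quad dY_0=x^{(N)}dt+f_0d\overline W_0,\quad dY_i=x_idt+d\overline W_i,
\]
\[
\cJ_0=\tfrac12\E\big[\|u_0\|^2+(x_0(1)+x^{(N)}(1)-\eta)^2\big],\qquad \cJ_i=\tfrac12\E\big[\|u_i\|^2+(x_i(1)-x_0(1))^2\big].
\]
Here $Y=Y_0$ and $C=I_1=0$, so every player uses the actual observation. We have $\zeta^*=0$, $\cC(\zeta^*)=0$, and
\[
D(a_0,a)=a+\int_0^1(a-a_0)dt,\qquad (\cK h)(t)=\frac1{f_0}\int_0^th\,ds,\qquad \rho(s)=\frac{1-s}{2-s}.
\]
The hypotheses of Theorem \ref{main} and Proposition \ref{unique} on the coefficients hold.

The mean field solution is constant in time: $a_0^*=6\eta/13$ and $a^*=3\eta/13$. It has $V(0)=2\eta^2/13$ and $\gamma=-2\eta/13$. The function $\rho(s)^2s^3/3$ attains its maximum $1/162$ at $s=2/3$. Hence \eqref{kc} gives
\[
\kappa_c=\frac{117^2}{8}\,\frac{f_0^2}{\eta^2}.
\]
For $\kappa\le\kappa_c$ the optimal cost of the headquarters tends to $2\eta^2/13$. For $\kappa>\kappa_c$ its limit is strictly smaller. This limit tends to $0$ as $\kappa\to\infty$, because the seminorm \eqref{semi} is a norm here.

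\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, we have found the limit of the leader's value when she commits to a feedback law of her actual observation and the followers have decentralized information. The mean field value is correct for gains up to $e^{\kappa_cN^2}$ and fails at every larger exponent.

Three questions remain. When $C$ or $I_1$ is nonzero, the followers' actual observations carry information about the average, which their decentralized controls do not use. The construction uses finitely many private coin tosses, and we have not shown that they can be dispensed with. Outside Proposition \ref{unique}, we have not determined the limit when the followers choose the equilibrium that is worst for the leader.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{Ldev}}

Let follower $i$ replace $u_i$ by $u_i+h$, and mark the new quantities with a prime. The followers' fluctuations do not change, and $a'=a+h/N$. By \eqref{Y}, the new control $u_0'$ is the same for all $i$. It is obtained from $u_0$ by replacing $\nu$ with $\nu+\frac1N\int_0^\cdot k$, where
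\begin{equation}\label{k}
k=\cK h+N\cK_0(a_0'-a_0)
\end{equation}
is deterministic. The Cameron--Martin density of this shift is
\[
L_t=\exp\Big(\frac1N\int_0^t\ip k{d\nu}-\frac{\|k\|_t^2}{2N^2}\Big).
\]
We use the bounds of Lemma \ref{Lcost} throughout. All estimates are uniform over $\|h\|\le1$.

{\it Step 1: the size of the shift.} We have $a_0'(t)-a_0(t)=\E[u_0(t)(L_t-1)]$, and so $\|a_0'-a_0\|_t^2\le K(e^{\|k\|_t^2/N^2}-1)$. By \eqref{k}, $|k(t)|^2\le K+K\|k\|_t^2$ as long as $\|k\|_t\le N$. Gronwall's inequality gives $\|k\|\le K$ for large $N$. It follows that $L_T-1=\frac1N\int_0^T\ip k{d\nu}+O(N^{-2})$ in $L^2$. By \eqref{rep} and \eqref{k},
\begin{equation}\label{kapprox}
N(a_0'-a_0)=\zeta k+O(1/N),\qquad k=\cK_\zeta h+O(1/N).
\end{equation}

{\it Step 2: the use of the gain bound.} Let $\mathsf Q_t=\int_0^t\|\zeta_s+\pi_s\|^2ds$. Then $\E[\mathsf Q_T-\mathsf Q_t|\cH_t]$ is the conditional variance of $u_0$ given $\cH_t$. The path $Y-\E[Y|\cH_t]=Y_0^\circ-\E[Y_0^\circ|\cH_t]$ is independent of $\cH_t$, and its supremum norm has second moment at most $K$. By the Lipschitz property of $\alpha_N$, the conditional variance is at most $KM_N^2$.

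The energy inequality \cite{Ka} states that a continuous adapted increasing process with $\mathsf Q_0=0$ and $\E[\mathsf Q_T-\mathsf Q_t|\cH_t]\le\lambda$ for all $t$ satisfies $\E\mathsf Q_T^p\le p!\,\lambda^p$ for all integers $p\ge1$. Thus $\int_0^T\|\pi_s\|^2ds$ has $L^p$ norm at most $K_pM_N^2$.

Consider the event
\[
\Omega_N=\Big\{\int_0^s\ip k{d\nu}\le N(b\|k\|_s+\delta)\text{ for all }s\le T\Big\}.
\]
Write the integral as $\mathsf B(\|k\|_s^2)$ with a Brownian motion $\mathsf B$, and put $t_l=l\delta/b$. If $t_{l-1}\le\|k\|_s\le t_l$, then $b\|k\|_s+\delta\ge bt_l$. So $\Omega_N^c$ is covered by the events $\{\max_{[0,t_l^2]}\mathsf B>Nbt_l\}$ with $1\le l\le1+b\|k\|/\delta$. Hence $\PP(\Omega_N^c)\le K_{b,\delta}\,e^{-b^2N^2/2}$.

The variable $\sup_sL_s$ is bounded in every $L^p$. Since $M_N^2=e^{(2\kappa+o(1))N^2}$ and $b^2/2>2\kappa$, H\"older's inequality with a large fixed $p$ gives
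\begin{equation}\label{tail}
\E\Big[1_{\Omega_N^c}\int_0^T\|\pi_s\|^2L_sds\Big]\le K_pM_N^2\,\PP(\Omega_N^c)^{1-2/p}\to0.
\end{equation}
Let $\pi'$ be the process $\pi$ evaluated at the shifted $\nu$. The law of $\pi_s'$ is the law of $\pi_s$ under $L_s\,d\PP$. On $\Omega_N$ we have $L_s\le e^{b\|k\|_s+\delta}$, and always $q(\pi_s)\le\rho(s)q_0(\pi_s)$. By \eqref{tail}, $\E\int_0^T\|\pi_s'\|^2ds$ is bounded and
\begin{equation}\label{extra}
\E\int_0^T\big(q(\pi_s')-q(\pi_s)\big)ds\le\mu\sup_s\rho(s)\big(e^{b\|k\|_s+\delta}-1\big)+o(1).
\end{equation}
Also $\E\pi_s'=\E[\pi_s(L_s-1)]$, so
\begin{equation}\label{meanpi}
\int_0^T\|\E\pi_s'\|^2ds\le K/N^2.
\end{equation}

{\it Step 3: averaging the Nash inequalities.} By \eqref{spliti}, the change in the cost of follower $i$ is an affine function of $(a_i,r_i)$, the same for all $i$. Averaging over $i$ gives
\begin{equation}\label{avg}
-\varepsilon_N\le\big[J(a+h,a+h/N,a_0')-J(a,a,a_0)\big]+\tfrac12\big[\nn{r-\cP\tilde u_0'}^2-\nn{r-\cP\tilde u_0}^2\big].
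\end{equation}
By \eqref{kapprox}, the first term is at most $\ip{D(a_0,a)}h+K\|h\|^2+K(1+\|a\|)/N$. Shifting \eqref{rep} gives
\[
u_0'=a_0+g+\int_0^T(\zeta_s+\pi_s')d\nu_s+\frac1N\int_0^T(\zeta_s+\pi_s')k(s)ds,
\]
and the last term is $O(1/N)$ in $\nn\cdot$. Put $\Xi=r-\cP(g+\int\zeta_sd\nu_s)$. It is bounded in $\nn\cdot$, and it is the sum of a $\cG$-measurable variable and a linear functional of $(W_0,\overline W_0)$. As in Lemma \ref{Lcost}, its covariance with $\cP\int\pi_sd\nu_s$ is zero. Its covariance with $\cP\int\pi_s'd\nu_s$ depends only on $\E\pi'$, and is $O(1/N)$ by \eqref{meanpi}. So the second term of \eqref{avg} equals the left side of \eqref{extra} plus $O(1/N)$. With \eqref{kapprox}, this proves \eqref{dev}. \qed

\subsection{Proof of Lemma \ref{Lrisk}}

We omit the index $i$. The follower's filtration is generated by his innovation Brownian motion $\beta$. By Assumption \ref{A1}(i), $\mathsf F(v)=\frac12\nn{\mathsf Av+\mathsf X}^2$. Here $\mathsf A$ is a bounded operator from $\HH$ into a Hilbert space and is bounded below, and $\mathsf X$ is centered and linear in the follower's Brownian motions.

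The conditional expectations $\hat{\mathsf X},\hat g_j$ of $\mathsf X,g_j$ given $\beta$ are integrals against $\beta$ with deterministic square-integrable integrands. The residuals are Gaussian and independent of $\beta$. Let $\psi(y)=e^y-y$. Then $\psi\ge\max(1,|y|,e^y/2)$ and $|\psi'|\le2\psi$. Put
\[
\mathsf c(v,l,\beta)=1+\tfrac12\|\mathsf Av+\hat{\mathsf X}\|^2+\sum_jp_j\psi\big(\ip{\ell_j}v+\hat g_j-l_j\big).
\]
As a function of an adapted control $v$ and a constant vector $l$, $\E\mathsf c$ is convex, lower semicontinuous, coercive and finite at zero. So it has a minimizer $(u^\circ,l^\circ)$. Replacing $v$ by $v-\E v$ and $l_j$ by $l_j-\ip{\ell_j}{\E v}$ lowers $\E\mathsf c$ by $\frac12\|\mathsf A\E v\|^2$. Hence $u^\circ$ is centered.

We show that $\mathsf c^\circ=\mathsf c(u^\circ,l^\circ,\beta)$ has all moments. The function $\log\mathsf c$ is Lipschitz in $(\hat{\mathsf X},\hat g)$, uniformly in $(v,l)$. So there is a deterministic nonnegative $\Theta\in L^2(0,T)$ such that, for bounded $\lambda$,
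\begin{equation}\label{loglip}
\mathsf c\Big(v,l,\beta-\int_0^\cdot\lambda\Big)\le\mathsf c(v,l,\beta)\exp\int_0^T\Theta|\lambda|dt.
\end{equation}
Write the martingale $\mathsf m_t=\E[\mathsf c^\circ|\mathcal F_t^\beta]\ge1$ as $d\mathsf m=\mathsf m\ip\varphi{d\beta}$. Let
\[
\lambda=-\frac\varphi{|\varphi|}1_{\{|\varphi|>\Theta\}}1_{[0,\tau]},
\]
where $\tau$ belongs to a localizing sequence that keeps $\mathsf m$, $\int|\varphi|^2dt$ and $\int\ip\lambda{d\beta}$ bounded. For $\epsilon>0$, let $\PP^\epsilon$ have the bounded density
\[
\mathcal E^\epsilon=\exp\Big(\epsilon\int_0^T\ip\lambda{d\beta}-\frac{\epsilon^2}2\|\lambda\|^2\Big).
\]
Under $\PP^\epsilon$, the process $\beta^\epsilon=\beta-\epsilon\int_0^\cdot\lambda$ is a Brownian motion for the filtration of $\beta$. Hence $\E^\epsilon[u^\circ(t)|\beta^\epsilon]$ is adapted to $\beta^\epsilon$, and it is admissible for the same problem driven by $\beta^\epsilon$. Optimality, Jensen's inequality and \eqref{loglip} give
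\[
\E\mathsf c^\circ\le\E^\epsilon\mathsf c(u^\circ,l^\circ,\beta^\epsilon)\le\E\Big[\mathsf c^\circ\mathcal E^\epsilon\exp\Big(\epsilon\int_0^T\Theta|\lambda|dt\Big)\Big].
\]
Differentiating at $\epsilon=0$ from the right,
\[
0\le\E\int_0^\tau\mathsf m\big(\ip\varphi\lambda+\Theta|\lambda|\big)dt=-\E\int_0^\tau\mathsf m\,(|\varphi|-\Theta)^+dt.
\]
Thus $|\varphi|\le\Theta$, and $\mathsf c^\circ=\mathsf m_T$ has all moments. So do $\hat y_j=\ip{\ell_j}{u^\circ}+\hat g_j-l_j^\circ$ and $e^{\hat y_j}$.

The first-order condition in $l_j$ is $\E e^{\hat y_j}=1$. In a bounded adapted direction $d$ it is
\[
\mathsf F'(u^\circ)d+\sum_jp_j\E\big[(e^{\hat y_j}-1)\ip{\ell_j}d\big]=0,
\]
and this extends to all $d\in\cU$ by density. Finally, take $l_j=l_j^\circ+\frac12\operatorname{Var}(g_j-\hat g_j)$. Then $\E[e^{y_j}|\beta]=e^{\hat y_j}$, and all the assertions follow. \qed

\subsection{Proof of Lemma \ref{Lpot}}

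For large $N$, $\Pi_N$ is continuous and uniformly convex, so it has a unique minimizer. Put
\[
d_i=\tilde u_i^N-u_i^\circ,\qquad U_j^\circ=U_j(u^\circ),\qquad \Delta_j=U_j(\tilde u^N)-U_j^\circ=\sum_i\ip{\ell_j}{d_i},\qquad E_j=\{U_j^\circ>\Lambda-1\}.
\]
The variable $e^{U_j^\circ}$ is a product of $N+1$ independent factors of mean one. Under $e^{U_j^\circ}d\PP$, the variable $\mathsf n_j=\int_0^T\ip{\theta_j}{d\nu}-N\|\theta_j\|^2$ is centered Gaussian with variance $\|\theta_j\|^2$. Also
\[
U_j^\circ=\tfrac12N^2\|\theta_j\|^2+N\mathsf n_j+\sum_iy_{ij}.
\]
Since $\|\theta_j\|^2/2<2\kappa'$, for large $N$ we have $1_{E_j}\le KN^{-2}(N|\mathsf n_j|+\sum_i|y_{ij}|)$. Therefore
\begin{equation}\label{trunc}
\Xi_{ij}:=\E\big[e^{U_j^\circ}1_{E_j}\,\big|\,W_i,\overline W_i\big]\le KN^{-2}e^{y_{ij}}(N+|y_{ij}|),\qquad \nn{\Xi_{ij}}\le K/N,
\end{equation}
by the moment bounds of Lemma \ref{Lrisk}.

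We have $\E[e^{U_j^\circ}|W_i,\overline W_i]=e^{y_{ij}}$ and $0\le e^{U_j^\circ}-\Phi'(U_j^\circ)\le e^{U_j^\circ}1_{E_j}$. By \eqref{riskFOC} and \eqref{trunc},
\[
|\Pi_N'(u^\circ)d|\le\frac KN\sum_i\nn{d_i}.
\]
Let $\mathsf R_j=\Phi(U_j^\circ+\Delta_j)-\Phi(U_j^\circ)-\Phi'(U_j^\circ)\Delta_j\ge0$. Then
\[
0\ge\Pi_N(\tilde u^N)-\Pi_N(u^\circ)\ge-\frac KN\sum_i\nn{d_i}+c\sum_i\nn{d_i}^2+\sum_jp_j\E\mathsf R_j.
\]
Young's inequality gives
\begin{equation}\label{breg}
\sum_i\nn{d_i}^2+\sum_j\E\mathsf R_j\le K/N.
\end{equation}

Outside $E_j$ we have $\mathsf R_j\ge\frac13e^{U_j^\circ}\min(\Delta_j^2,|\Delta_j|)$. For $|\Delta_j|\le1$ this is the inequality $e^x-1-x\ge x^2/3$, and for $|\Delta_j|>1$ it follows by convexity. By \eqref{breg} and the Cauchy--Schwarz inequality, $\E[e^{U_j^\circ}|\Delta_j|1_{E_j^c}]\le KN^{-1/2}$. On $E_j$, \eqref{trunc} and \eqref{breg} give
\[
\E\big[e^{U_j^\circ}|\Delta_j|1_{E_j}\big]\le K\sum_i\nn{\Xi_{ij}}\,\nn{d_i}\le K/N.
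\]
Thus $\E[e^{U_j^\circ}|\Delta_j|]\to0$. Using \eqref{Phi} and \eqref{trunc},
\begin{align*}
\E\Phi(U_j^\circ+\Delta_j)&\le1+\E\big[e^{U_j^\circ}|\Delta_j|\big]+\E\mathsf R_j=1+o(1),\\
\E\Phi'(U_j^\circ+\Delta_j)&\ge\E\big[1_{E_j^c}\,e^{U_j^\circ}(1-|\Delta_j|)\big]=1-o(1).
\end{align*}
Since $\Phi'\le\Phi$, both expectations tend to one. \qed

\begin{thebibliography}{99}
\bibitem{BHWY} A. Bensoussan, Z. Huang, S. Wang, S.C.P. Yam, On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380, 2025.
\bibitem{Dj} M.F. Djete, Stackelberg mean field games: convergence and existence results to the problem of principal with multiple agents in competition. arXiv:2309.00640, 2023.
\bibitem{HHHP} C. Hern\'andez, N. Hern\'andez-Santib\'a\~nez, E. Hubert, D. Possama\"i, Closed-loop equilibria for Stackelberg games: a story about stochastic targets. arXiv:2406.19607, 2024.
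\bibitem{Ho} B. Holmstr\"om, Moral hazard in teams. {\it Bell J. Econ.}, 13: 324--340, 1982.
\bibitem{HMC} M. Huang, R.P. Malham\'e, P.E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. {\it Commun. Inf. Syst.}, 6: 221--252, 2006.
\bibitem{Ka} N. Kazamaki, {\it Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579, Springer, 1994.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games. {\it Jpn. J. Math.}, 2: 229--260, 2007.
\bibitem{LP} D.K. Levine, W. Pesendorfer, When are agents negligible? {\it Amer. Econ. Rev.}, 85: 1160--1170, 1995.
\bibitem{LS} R.S. Liptser, A.N. Shiryayev, {\it Statistics of Random Processes I, II}. Springer, 1977--1978.
\bibitem{Mi} J.A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I. {\it Rev. Econ. Stud.}, 66: 3--21, 1999.
\bibitem{MB} J. Moon, T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games. {\it Automatica}, 97: 200--213, 2018.
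\bibitem{SBB} S. Sanjari, S. Bose, T. Ba\c{s}ar, Incentive designs for Stackelberg games with a large number of followers and their mean-field limits. arXiv:2207.10611, 2022.
\bibitem{SZS} Y. Si, Y. Zheng, J. Shi, Linear-quadratic partially observed mean field Stackelberg stochastic differential game with applications. arXiv:2503.15803, 2025.
\bibitem{SW} T. Sugaya, A. Wolitzky, Repeated games with many players. Working paper, 2026. See also the 2023 version, Moral hazard and repeated games with many agents.
\bibitem{WXZL} B.-C. Wang, J. Xu, H. Zhang, Y. Liang, Linear quadratic mean field Stackelberg games: open-loop and feedback solutions. arXiv:2504.09401, 2025.
\end{thebibliography}

\end{document}
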